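\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\title{Generic degeneracy and information collapse\\ in Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unstable probability models concentrate on sets of near-modal outcomes, but those sets can be exponentially large. We show that independent errors in the interaction parameters force a much stronger degeneracy, whatever the model was before the errors. Take any restricted Boltzmann machine on $n$ units and perturb its interactions by noise of variance $\sigma^2\le1$. With high probability the visible and hidden layers then share only $O(\sigma^{-2}\log^2 n)$ nats of information, and the visible law is close to a mixture of $\exp O(\sigma^{-2}\log^2n)$ independence models. This is optimal up to the logarithms. The same bound holds across any perturbed layer of a deep Boltzmann machine, and for the entropy of an arbitrary binary model when all pairs of variables are perturbed. Under Gaussian noise with $\sigma\sqrt n$ large, information of order $n$ survives with probability at most $e^{-cn^2}$. When all pairs are perturbed by random signs, the near-modal outcomes coincide, up to a global sign, outside polylogarithmically many variables. In particular, all maximum cuts of $G(n,1/2)$ agree outside polylogarithmically many vertices, where order $\sqrt n$ had been predicted.

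\medskip\noindent\emph{Keywords:} Degeneracy, Instability, Boltzmann Machines, Smoothed Analysis, Maximum Cuts
\end{abstract}

\section{Introduction}

We consider how many outcomes a discrete model effectively produces when its interaction parameters are not finely tuned. Degeneracy, in the sense of Handcock \cite{Han}, means that a few outcomes receive nearly all the probability. Schweinberger \cite{Sch} related it to instability, and Kaplan, Nordman and Vardeman \cite{KNV} extended that relation to all finite outcome, everywhere supported (FOES) models. They showed that if the log-ratio of extremal probabilities (LREP) grows faster than the number of variables, then probability concentrates on an $\epsilon$-modal set. This leaves the size of the effective support open, since the modal set can be exponentially large. Their companion study \cite{KNV2} examined by simulation how common degeneracy is among small restricted Boltzmann machines. We show that in large machines a severe form of it is the rule, around every point of the parameter space.

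Our framework is as follows. Let $P_0$ be any positive function on $\{\pm1\}^n$, that is, any binary FOES model up to normalization. Let $E$ be a set of pairs of variables, and write $x_e=x_ix_j$ for $e=\{i,j\}$. Given independent random weights $W_e$, define
\begin{equation}\label{model}
P(x)\propto P_0(x)\exp\Big[\sum_{e\in E}W_ex_e\Big],\qquad x\in\{\pm1\}^n .
\end{equation}
In the \emph{full case}, $E$ contains all pairs. In the \emph{layered case}, $x=(v,h)$ has two layers and $E$ contains all pairs with one member in each. The symbols $\Pr$ and $\E$ refer to the weights. As in smoothed analysis \cite{ST}, nothing is assumed about $P_0$ except that it is chosen before $W$.

Two lines of earlier work are closest. Isolation arguments \cite{MVV} show that random weights make ties unlikely, one coordinate at a time. For dense pairwise models such arguments leave about $\sqrt n/\sigma$ variables undetermined. This is the scale found for maximum cuts by Brightwell, Panagiotou and Steger \cite{BPS} and by Hoshen, Samotij and Zhukovskii \cite{HSZ}. Separately, the full case with constant $P_0$ and Gaussian weights is the Sherrington--Kirkpatrick model. Thouless, Anderson and Palmer \cite{TAP} predicted that its entropy is quadratic in the temperature, which in our units is $\sigma^{-2}$. The physical explanation is that nearly undecided spins destabilize one another \cite{PP}. Parisi theory describes that model in detail when $\sigma\sqrt n$ is fixed \cite{Tal,Lop}, but does not apply to a general $P_0$. We show that the scale $\sigma^{-2}$ holds, up to logarithms, for every $P_0$, and that in layered models it bounds the information between the layers. Loss of information between layers has also been studied through a random energy approximation \cite{XM}.

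Section \ref{sec:ex} gives examples. Section \ref{sec:main} states the main results, Section \ref{sec:ill} illustrates them, and Section \ref{sec:stat} gives statistical consequences. Proofs are in the appendices.

\section{Examples}\label{sec:ex}

\subsection{Fully Connected Models}

An Ising model with arbitrary biases and with interactions $\theta_e+W_e$ is an instance of the full case. So is a model with further interactions of any order, or with latent variables summed out, because these can be placed in $P_0$.

\subsection{Restricted and Deep Boltzmann Machines}

A restricted Boltzmann machine (RBM) has visibles $V\in\{\pm1\}^N$ and hiddens $H\in\{\pm1\}^{N_{\mathcal H}}$. With perturbed interactions, its joint law is
\[
P(v,h)\propto\exp\big[v^T\theta^{\mathcal V}+h^T\theta^{\mathcal H}+v^T(\theta^{\mathcal{VH}}+W)h\big].
\]
This is the layered case with $n=N+N_{\mathcal H}$. The parameter $\theta$ may be arbitrarily large and may have been fitted to data.

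In a deep Boltzmann machine (DBM), suppose that the interactions between two adjacent layers are perturbed. Summing out the other layers changes only $P_0$, so the law of these two layers is again of the layered form. Independent noise in other parameters is handled by conditioning on it.

\section{Main Results on Generic Degeneracy}\label{sec:main}

\subsection{A Criterion for Degeneracy}

We measure degeneracy by a R\'enyi entropy. In the layered case it is modified so that an outcome counts as common when either of its layers is common. Write $P_V$ and $P_H$ for the marginal laws of the layers.

\begin{definition}
Let $\iota(x)=-\log P(x)$ in the full case, and let $\iota(v,h)=\min\{-\log P_V(v),-\log P_H(h)\}$ in the layered case. For $0<\kappa\le1/16$, the \emph{log effective size} of $P$ is
\[
Y=\frac1\kappa\log\sum_xP(x)e^{\kappa\iota(x)} .
\]
\end{definition}

Always $0\le Y\le n\log2$. Jensen's and Markov's inequalities give
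\begin{equation}\label{cons}
\sum_xP(x)\iota(x)\le Y,\qquad P(\iota>Y+s)\le e^{-\kappa s}\quad(s\ge0).
\end{equation}
In the full case, $Y$ therefore bounds the Shannon entropy $\Ent(X)$, and $\max_xP(x)\ge e^{-Y}$. In the layered case it bounds the mutual information $I(V;H)$, because $\log[P(v,h)/(P_V(v)P_H(h))]\le\iota(v,h)$.

\subsection{Bounds on the Effective Size}

\noindent\textbf{Noise Condition.} The $W_e$ are independent and, for some $0<\sigma\le1$ and $K\ge1$,
\[
\E W_e=0,\qquad \E W_e^2\ge\sigma^2,\qquad \E\big[W_e^2e^{20|W_e|}\big]\le K\sigma^2 .
\]

This holds with an absolute $K$ for $N(0,\sigma^2)$ weights, and for centered weights in $[-1,1]$ with variance $\sigma^2$. Gaussian noise with variance above one is covered with $\sigma=1$, by moving an independent part of it into $P_0$.

\begin{theorem}\label{main}
Under the Noise Condition there are $\kappa,c,C>0$, depending only on $K$, such that for every $n$ and every $P_0$, in both the full and the layered case,
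\[
\Pr(Y\ge t)\le Ce^{-ct}\qquad\text{for all }\ t\ge\frac{C\log^2(e+n\sigma^2)}{\sigma^2}.
\]
\end{theorem}

For constant $\sigma$, the full model thus lives on $n^{O(\log n)}$ of its $2^n$ outcomes. For Boltzmann machines the theorem has the following meaning.

\begin{corollary}\label{rbm}
Perturb the interactions of any RBM by noise satisfying the Noise Condition, and let $t$ be as in Theorem \ref{main}. With probability at least $1-Ce^{-ct}$, the following hold for all $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] $I(V;H)\le t$.
\item[(ii)] There are sets $\mathcal A$ and $\mathcal B$, each of size at most $e^t\epsilon^{-1/\kappa}$, with $P(V\in\mathcal A\text{ or }H\in\mathcal B)\ge1-\epsilon$.
\item[(iii)] The law of $V$ is within total variation distance $\epsilon$ of a mixture of at most $2e^t\epsilon^{-1/\kappa}$ product laws.
\end{enumerate}
In a DBM, perturb the interactions between two adjacent layers with $n$ units in all. With the same probability, the units below these interactions share at most $t$ nats with those above. If the lower layer is the visible one, (ii) and (iii) also hold, with $H$ the first hidden layer.
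\end{corollary}

One attraction of RBMs is that they can represent laws needing exponentially many product components \cite{MM}. By (iii), noise of constant size reduces the number needed for approximation to $n^{O(\log n)}$. The power of $\sigma$ cannot be improved at any noise level.

\begin{proposition}\label{sharp}
Let the weights be independent $N(0,\sigma^2)$ with $N^{-1/2}\le\sigma\le1$. There is a product law $P_0$ on $N$ variables for which the full model has $\E\,\Ent(X)\ge c\sigma^{-2}$. There is also an RBM with $N_{\mathcal H}=N$ for which $\E I(V;H)\ge c\sigma^{-2}$. Here $c>0$ is absolute.
\end{proposition}

For information proportional to $n$, the exceptional parameters are much rarer than Theorem \ref{main} shows.

\begin{theorem}\label{ldp}
Fix $\delta\in(0,1)$ and $0<\kappa\le1/16$. There are $c,C>0$ such that, for independent $N(0,\sigma^2)$ weights with $n\sigma^2\ge C$, for every $P_0$ and in both cases,
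\[
\Pr(Y\ge\delta n)\le Ce^{-cn^2}.
\]
\end{theorem}

\begin{remark}
The proof of Theorem \ref{main} draws two outcomes that are coupled to be close, and examines the set $S$ where they disagree. If $Y$ is large, positive definiteness of the coupling forces a third outcome to side with each of them on a fixed fraction of $S$. Integration by parts then shows that the weights inside $S$ are biased toward the pair, by order $\sigma^2$ each. In the full case the total bias is of order $\sigma^2|S|^2$. Noise can supply only about $\sigma|S|^{3/2}$, so $|S|$ is at most about $\sigma^{-2}$. Coupled replicas \cite{FPV} and integration by parts \cite{AC} are standard in spin glass theory. The added ingredient is Lemma \ref{split}, which needs no information about $P_0$.
\end{remark}

\subsection{Frozen Variables}

A small effective support might still consist of very different outcomes. Our last result excludes this for noise given by random signs. Define the near-modal set
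\[
\cM(T)=\{x:\log P(x)\ge\max_y\log P(y)-T\}.
\]
Let $a(T)$ be the least number of coordinates whose deletion makes all members of $\cM(T)$ equal up to a global sign.

\begin{theorem}\label{freeze}
In the full case, let the $W_e$ be independent and uniform on $\{\pm1\}$. For each fixed $T_0\ge0$, uniformly in $P_0$,
\[
\Pr\big(a(T_0)\le(\log n)^{301}\big)\to1\qquad\text{as }n\to\infty .
\]
\end{theorem}

We have not tried to reduce the exponent.

\section{Illustrations}\label{sec:ill}

\subsection{Centered Restricted Boltzmann Machines}

Let $N_{\mathcal H}=N$, let all parameters be independent $N(0,\sigma^2)$ with $\sigma\le1$, and put $\beta=\sigma\sqrt N$. With high probability the instability measure $\mathrm{LREP}/N$ of the joint model has order $\beta$. The upper bound follows from the operator norm of $W$, and the lower bound from optimizing $v$ for one fixed $h$. For $\beta\ge2$, Corollary \ref{rbm} gives, with high probability,
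\[
\frac{I(V;H)}N\le C\Big(\frac{\log\beta}{\beta}\Big)^2 .
\]
Information per unit thus decays as the inverse square of the instability, up to logarithms. When $\sigma=1$, part (ii) and the symmetry of the layers show that, on average over the parameters, at least $1/2-o(1)$ of the visible probability lies on $n^{O(\log n)}$ outcomes.

\subsection{Frozen Layers and Directed Models}

The minimum over layers in $\iota$ is needed. If large biases fix all the hiddens, Gaussian noise gives the visibles independent biases of size $\sigma\sqrt{N_{\mathcal H}}$. For $N_{\mathcal H}=N$ and $\sigma=1$, the visible entropy then has order $\sqrt N$, although the layers share almost no information.

It also matters that the model is undirected. In a sigmoid belief network, take $H$ uniform and let each visible copy one hidden through a sufficiently large weight. The information remains close to $N\log2$ under the same noise, because the noise does not alter the law of $H$.

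\subsection{Maximum Cuts of Random Graphs}

Let $A_e$ be the edge indicators of $G(n,p)$. The cut defined by $x$ has size $\sum_eA_e(1-x_e)/2$. Maximum cuts are therefore the modes of \eqref{model} with $W_e=p-A_e$ and $\log P_0(x)=-p\sum_ex_e$. There are at most $e^Y$ modes. When $p=1/2$, doubling both terms gives weights $\pm1$. Theorems \ref{main} and \ref{freeze} now give the following.

\begin{corollary}\label{cuts}
With probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(i)] for $0<p\le1/2$, the graph $G(n,p)$ has at most $\exp[Cp^{-1}\log^2(e+np)]$ maximum cuts;
\item[(ii)] all maximum cuts of $G(n,1/2)$ induce the same partition on a set of at least $n-(\log n)^{301}$ vertices.
\end{enumerate}
\end{corollary}

Hoshen, Samotij and Zhukovskii \cite{HSZ} bounded the number of exceptional vertices by $\omega\sqrt{n/p}$, for any $\omega\to\infty$. They proved that its expectation is $\Omega(\sqrt{n/p})$, and predicted the same lower bound with high probability. Part (ii) disproves this prediction for $p=1/2$. The expectation is carried by rare graphs.

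\section{Statistical Consequences of Generic Degeneracy}\label{sec:stat}

\subsection{Implications for Bayes Inference}

Independent Gaussian priors on the interactions of an RBM are an instance of \eqref{model}, with the prior mean playing the role of $\theta$. By Theorem \ref{ldp}, once the prior standard deviation exceeds $C_\delta/\sqrt n$, all machines with $I(V;H)\ge\delta n$ together have prior mass at most $Ce^{-cn^2}$. No choice of prior mean avoids this. A diffuse prior on the weights is thus a very strong prior against informative hidden layers, which supports the use of shrinking priors in \cite{KNV,KNV2}. Proposition \ref{sharp} shows that $n^{-1/2}$ is the correct scale for this effect.

\subsection{Implications for Parameter Precision}

Physical implementations of Boltzmann machines store their weights with error, and the effect has been studied by simulation \cite{DGCB}. Corollary \ref{rbm} gives a limit that no fitting method can remove. For a dense layer to retain $I$ nats with high probability, the error size must satisfy $\sigma=O(I^{-1/2}\log n)$. Larger weights and extra layers do not help, and extra hidden units enter only through the logarithm.

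\section{Concluding Remarks}

Up to logarithms, $\sigma^{-2}$ is the largest amount of information that a dense Boltzmann layer can keep under weight noise of size $\sigma$. We do not know whether the logarithms in Theorem \ref{main} are needed, or whether both layers of a centered square RBM degenerate together. Our results use the $\pm1$ coding of \cite{KNV}. Independent noise in the $0/1$ coding gives correlated errors in biases and interactions, and is not covered. A layered version of Theorem \ref{freeze} also remains open.

\appendix
\section{Proofs of the effective size results}

For a pair $(x,x')$, let $S$ be the set of coordinates where they differ, let $d=d(x,x')=|S|$, and let $E(S)$ be the set of edges of $E$ inside $S$. A function of $W$ is called $k$-Lipschitz if it is so in each real coordinate $W_e$. Derivatives $\partial_e=\partial/\partial W_e$ are taken almost everywhere. We write $[t]_a^b$ for the point of $[a,b]$ nearest to $t$.

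\begin{lemma}\label{ibp}
Let the random variable $Z$ satisfy the Noise Condition. Let $w,a,b$ be positive functions on $\mathbb R$ with $10$-Lipschitz logarithms, such that $(\log w)'\ge a-b$. Then, with $K_1=K(K+e^{20})$,
\[
\E[Zw(Z)]\ge\sigma^2\big(K_1^{-1}\E[(wa)(Z)]-K_1\E[(wb)(Z)]\big).
\]
\end{lemma}

\begin{proof}
Since $\E Z=0$,
\[
\E[Zw(Z)]=\E\Big[Z^2\int_0^1w'(sZ)\,ds\Big]\ge(wa)(0)\,\E[Z^2e^{-20|Z|}]-(wb)(0)\,\E[Z^2e^{20|Z|}].
\]
The last expectation is at most $K\sigma^2$, so the preceding one is at least $\sigma^2/K$ by Cauchy--Schwarz. Also $\E e^{20|Z|}\le K+e^{20}$, and $\E e^{-20|Z|}$ is at least the reciprocal of this. Hence the values of $wa$ and $wb$ at zero are within a factor $K+e^{20}$ of their expectations.
\end{proof}

Put $U=\kappa Y$ and define the probability law $\nu(x)=P(x)e^{\kappa\iota(x)-U}$. In the full case its atoms are at most $e^{-U}$. In the layered case the same is true of both marginals, since for example $\nu_V(v)\le P_V(v)^{1-\kappa}e^{-U}$. For $\lambda\ge0$ define a probability law on pairs by
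\[
Q_\lambda(x,x')=\nu(x)\nu(x')e^{-\lambda d+\Psi(\lambda)},
\]
where $\Psi$ normalizes. Write $\langle\cdot\rangle$ for its averages. Then $\Psi(0)=0$, $u:=\Psi'=\langle d\rangle>0$, and $-u'$ is the variance of $d$.

The functions $\log P$ and $\iota$ are $2$-Lipschitz. It follows that $U$ is $4$-Lipschitz, $\log\nu$ is $3$-Lipschitz, and $\Psi$ is $6$-Lipschitz. Up to normalization, the part of $\log Q_\lambda$ that depends on $W$ is $\sum_eW_e(x_e+x'_e)+\kappa\iota(x)+\kappa\iota(x')$, so $\log Q_\lambda$ is $5$-Lipschitz. For $e\in E(S)$ we have $x_e=x'_e$, and therefore
\begin{equation}\label{der}
x_e\,\partial_e\log Q_\lambda(x,x')\ \ge\ 2-2x_e\bar z_e-8\kappa\ =\ 4q_e-8\kappa .
\end{equation}
Here $z$ has the marginal law of $Q_\lambda$, $\bar z_e$ is the mean of $z_e$, and $q_e$ is the probability that $z_e\ne x_e$. The function $\log q_e$ is also $5$-Lipschitz.

Given $R\ge1$, call a pair \emph{thick} if $d>0$ and $|E(S)|\ge Rd$. A thick pair has $d\ge2R$. For such a pair, let $\ell$ be the average of $q_e$ over $e\in E(S)$.

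\begin{lemma}\label{thick}
Suppose that $3R\le n$ and $(en/3R)^{3R}\le e^{M/4}$. If $U\ge M$ and $\Psi(\lambda)\le M/2$, then $Q_\lambda(\text{not thick})\le2e^{-M/4}$.
\end{lemma}

\begin{proof}
A pair that is not thick has at most $3R$ disagreements in the full case, and at most $3R$ in one of the layers in the layered case. A Hamming ball of radius $3R$ has at most $e^{M/4}$ points. The bound on atoms gives these pairs $\nu\otimes\nu$-mass at most $2e^{-3M/4}$. Finally, $Q_\lambda\le e^{M/2}\,\nu\otimes\nu$.
\end{proof}

\begin{lemma}\label{split}
If $Q_\lambda(\text{not thick})\le1/20$, then $\langle d\,\ell\,\one_{\rm thick}\rangle\ge u/8-\sqrt{-u'}$.
\end{lemma}

\begin{proof}
Fix $z$ and put $D_z=d(x',z)-d(x,z)=\sum_{i\in S}x_iz_i$. The kernel $e^{-\lambda d(x,x')}$ is a tensor product of positive semidefinite $2\times2$ matrices. Testing it on the function $\nu(x)\exp[\mathrm i\pi d(x,z)/u]$ gives $\langle\cos(\pi D_z/u)\rangle\ge0$. Since $1+\cos(\pi t/u)\le(\pi/u)\big||t|-u\big|$,
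\[
\frac u\pi\le\big\langle\big||D_z|-u\big|\big\rangle\le\langle d-|D_z|\rangle+\sqrt{-u'} .
\]
Pairs that are not thick contribute at most $u/20+\sqrt{-u'}$ to the last average. Hence
\begin{equation}\label{sp}
\langle(d-|D_z|)\one_{\rm thick}\rangle\ge u/4-2\sqrt{-u'} .
\end{equation}

For a thick pair, the fraction of $e\in E(S)$ with $z_e\ne x_e$ is at least $(d-|D_z|)/(2d)$. In the full case this fraction is $k(d-k)/\binom d2\ge k/d$, where $k=(d-|D_z|)/2\le d/2$. In the layered case it is $(1-\alpha_1\alpha_2)/2$, where $\alpha_1,\alpha_2$ are the averages of $x_iz_i$ over the two layers of $S$. There $D_z/d$ is a convex combination of $\alpha_1$ and $\alpha_2$, so $\alpha_1\alpha_2\le|D_z|/d$. Averaging \eqref{sp} over $z$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
Choose $\kappa\le1/16$ so that $(18K_1+1)\kappa\le2/(25K_1)$. Put $\Lambda=\log(e+n\sigma^2)$ and let $M\ge C_0\Lambda^2/\sigma^2$, with $C_0$ large in terms of $K$. It suffices to prove $\Pr(U\ge2M)\le Ce^{-\kappa M}$. As $U\le n$, we may assume $M\le n$. Take $R=M/(12\Lambda)$. Then $\log(2en/R)\le\Lambda$, so $R$ meets the conditions of Lemma \ref{thick}.

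\emph{Step 1: a large model has split pairs.} Define
\[
A=\frac1M\int_0^\infty e^{-\Psi/M}\langle d\,\ell\,\one_{\rm thick}\rangle\,d\lambda,
\qquad\text{and note that}\qquad
\frac1M\int_0^\infty e^{-\Psi/M}\langle d\rangle\,d\lambda\le1 .
\]
Suppose $U\ge M$. Then $\Psi(\infty)=-\log\sum_x\nu(x)^2\ge M$, so $\Psi(\lambda_1)=M/2$ for some $\lambda_1$. On $[0,\lambda_1]$, Lemmas \ref{thick} and \ref{split} apply, and $R\le u\le n$. By Cauchy--Schwarz,
\[
\int_0^{\lambda_1}\sqrt{-u'}\,d\lambda\le\Big(\int_0^{\lambda_1}u\,d\lambda\Big)^{1/2}\Big(\int_0^{\lambda_1}\frac{-u'}u\,d\lambda\Big)^{1/2}\le\sqrt{M\Lambda}.
\]
Therefore
\begin{equation}\label{A}
A\ge\frac{1-e^{-1/2}}8-\sqrt{\Lambda/M}\ge\frac1{25}\qquad\text{on }\{U\ge M\}.
\end{equation}

\emph{Step 2: the noise has little bias on thick pairs.} Let $\xi$ be the maximum over thick pairs of
\[
\frac1{\sigma^2|E(S)|}\Big(\sum_{e\in E(S)}x_eW_e\Big)_+ ,
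\]
with $\xi=0$ if there are none. For $|s|\le1$ we have $\E e^{sW_e}\le\exp(s^2K\sigma^2/2)$. Take $s=\kappa/K$ and $r\ge1$. For a given thick pair, the displayed ratio exceeds $r\kappa$ with probability at most
\[
\exp[-r\kappa^2\sigma^2Rd/(2K)]\le e^{-2r\Lambda d}.
\]
The ratio depends only on $S$ and the signs of $x$ on $S$. For each $d\ge R$ there are at most $(2en/d)^d\le e^{\Lambda d}$ choices. Thus $\Pr(\xi>r\kappa)\le2e^{-rM/12}$, and
\begin{equation}\label{xi}
\E(\xi-\kappa)_+\le e^{-M/12}.
\end{equation}

\emph{Step 3: integration by parts.} Put $f=\exp\{\kappa([U]_M^{2M}-2M)\}\le1$. Fix $\lambda$, a thick pair, and $e\in E(S)$. Conditionally on the other weights, apply Lemma \ref{ibp} with
\[
Z=x_eW_e,\qquad w=fe^{-\Psi/M}Q_\lambda(x,x'),\qquad a=4q_e,\qquad b=18\kappa .
\]
Its hypothesis follows from \eqref{der}, since $\log f-\Psi/M$ is $(4\kappa+6/M)$-Lipschitz and $M\ge1/\kappa$. Multiply the resulting inequality by $d/(\sigma^2M|E(S)|)$, sum over $e$ and over thick pairs, and integrate in $\lambda$. This gives
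\[
\E[f\xi]\ge\frac4{K_1}\E[fA]-18\kappa K_1\E f .
\]
Let $F=\E[f;U\ge M]$, so that $\E f\le F+e^{-\kappa M}$. By \eqref{A} and \eqref{xi},
\[
\frac{4F}{25K_1}\le(18K_1+1)\kappa\,(F+e^{-\kappa M})+e^{-M/12}.
\]
The choice of $\kappa$ yields $F\le Ce^{-\kappa M}$. Since $f=1$ on $\{U\ge2M\}$, the theorem follows. \hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary \ref{rbm}.}
Suppose $Y\le t$. Part (i) was noted after \eqref{cons}. Let $\mathcal A$ and $\mathcal B$ be the sets of values of $V$ and $H$ with marginal probability at least $e^{-t}\epsilon^{1/\kappa}$. Then \eqref{cons} gives (ii). The measure
\[
\sum_{h\in\mathcal B}P_H(h)P(\,\cdot\mid h)+\sum_{v\in\mathcal A}P(V=v,H\notin\mathcal B)\,\delta_v
\]
is dominated by $P_V$ and has mass at least $1-\epsilon$. Each $P(\cdot\mid h)$ and each point mass $\delta_v$ is a product law, so normalizing gives (iii). In a DBM the layers form a Markov chain. The information between the two sides of a block of interactions therefore equals that between the two adjacent layers. Also, $V$ has a product law given the first hidden layer. \hfill$\Box$

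\medskip\noindent\textbf{Proof of Proposition \ref{sharp}.}
Consider $N$ fully connected spins with independent $N(0,s^2)$ interactions, where $s^2N\ge1$. Give them independent $N(0,\tau^2)$ biases $b_j$, with $\tau=4s^2N$. In any such model, the mean of spin $j$ is $\tanh(b_j+c_j)$ with $c_j$ independent of $b_j$. Since $\int\cosh^{-2}=2$, the expected variance of each spin is at most $1/\tau$.

In this proof, let $\langle\cdot\rangle$ refer to the model with spin $1$ deleted. Let $w$ be the vector of interactions of spin $1$, and put $m=\langle x\rangle$ and $\zeta=w\cdot(x-m)$. By Gaussian integration by parts, the derivative in $t$ of $\E\log\langle e^{\sqrt t\,w\cdot x}\rangle$ is $s^2/2$ times the expected sum of the spin variances in the tilted model. Hence
\[
\E\log\langle e^{\pm\zeta}\rangle\le s^2N/(2\tau)=1/8 .
\]
Both logarithms are nonnegative. By Markov's and Chebyshev's inequalities, with probability at least $1/2$ we have $\langle\cosh\zeta\rangle\le e$ and $|w\cdot m|\le\tau$. This event is independent of $b_1$. So with probability at least $c/\tau$ it holds together with $|b_1+w\cdot m|\le1$.

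Let $\eta(t)$ be the entropy of a sign with mean $\tanh t$, and put $\phi=b_1+w\cdot x$. On the event just described, $\langle\one\{|\zeta|\le3\}\rangle\ge1/2$, and
\[
\Ent(X_1\mid X_2,\dots,X_N)=\frac{\langle\eta(\phi)\cosh\phi\rangle}{\langle\cosh\phi\rangle}\ge\frac{\eta(4)}{2e^2}.
\]
The entropy is at least the sum of these conditional entropies over the $N$ spins. Its expectation is therefore at least $c'N/\tau=c'/(4s^2)$, and some fixed bias vector $b$ does as well as the average. Taking $s=\sigma$ proves the first claim.

For the second, take $s=\sqrt2\sigma$, $\theta^{\mathcal V}=b$, $\theta^{\mathcal H}=0$, and $\theta^{\mathcal{VH}}$ equal to $L$ times the identity. As $L\to\infty$, we have $P(V=H)\to1$, and the law of $V$ tends to the full model with interactions $W_{ij}+W_{ji}$. Thus $I(V;H)$ tends to the entropy of that model, and bounded convergence finishes the proof. \hfill$\Box$

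\medskip\noindent\textbf{Proof of Theorem \ref{ldp}.}
We may assume that $n$ is large. Put $M=\kappa\delta n/2$, $\lambda=M/(2n)$ and $J=n/(2\lambda)$, so that $\Psi(\lambda)\le M/2$. Let $R$ be a small constant multiple of $n$ that meets the conditions of Lemma \ref{thick}. Then $\langle|E(S)|\rangle\ge R^2$ on $\{U\ge M\}$.

Put $y=(x-x')/2$, so $|y|^2=d$, and let $\Gamma=\langle yy^T\rangle$. We bound $\Gamma$ by the translation argument used for lattice Gaussians in \cite{Ban}. The Gaussian kernel is positive definite and translation invariant. So for $p\in\mathbb R^n$, Cauchy--Schwarz gives
\[
\sum_{x,x'}\nu(x)\nu(x')e^{-\lambda|y-p|^2}\le\sum_{x,x'}\nu(x)\nu(x')e^{-\lambda|y|^2}.
\]
That is, $\langle e^{2\lambda p\cdot y}\rangle\le e^{\lambda|p|^2}$. Expanding at $p=0$ gives $\|\Gamma\|_{\rm op}\le1/(2\lambda)$. As $\operatorname{tr}\Gamma\le n$, it follows that
\[
\sum_{e\in E}\Gamma_e^2\le J,\qquad\Big|\sum_{e\in E}\Gamma_ez_e\Big|\le J\quad\text{for all }z\in\{\pm1\}^n .
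\]
By the second bound, the derivatives of $\log P$ and $\iota$ in the direction $(\Gamma_e)$ are at most $2J$ in absolute value. That of $U$ is then at most $4J$. Since $\Gamma_e=\langle x_e\one\{e\in E(S)\}\rangle$, \eqref{der} gives $\sum_e\partial_e\Gamma_e\ge\langle|E(S)|\rangle-2J$.

Let $\alpha=R^2/(32J)$, $f=\exp\{\alpha([U]_M^{2M}-2M)\}$ and $F=\E[f;U\ge M]$. Write $|W|$ for the Euclidean norm of $(W_e)$. Gaussian integration by parts gives
\[
\frac{\sqrt J}{\sigma^2}\E[f|W|]\ \ge\ \frac1{\sigma^2}\E\Big[f\sum_eW_e\Gamma_e\Big]\ \ge\ R^2F-(2J+4\alpha J)\E f .
\]
Since $|E|\le n^2/2$, Gaussian concentration gives $\E(|W|/\sigma-n)_+\le Ce^{-cn^2}$. When $n$ and $n\sigma^2$ are large, each of $2J$, $4\alpha J$ and $n\sqrt J/\sigma$ is at most $R^2/8$. Hence
\[
F\le\tfrac38(F+e^{-\alpha M})+Ce^{-cn^2}.
\]
Finally, $\alpha M$ has order $n^2$, and $\Pr(Y\ge\delta n)\le F$. \hfill$\Box$

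\section{Proof of the freezing theorem}

We prove Theorem \ref{freeze}. Throughout, $n$ is large. Replacing $P_0(x)$ by $\max\{P_0(x),P_0(-x)\}$ does not change $a(T)$, so assume that $P_0$ is even. Put $g(x)=\log P_0(x)+\sum_eW_ex_e$, and let $x^*$ be the first mode in a fixed order. Let $\Delta(T)$ be the largest distance $d(x,x')\le n/2$ between members of $\cM(T)$. Then $\Delta(T)\le a(T)$. We view $W$ as a symmetric matrix with zero diagonal. We use the standard facts that $\E\|W\|_{\rm op}\le C\sqrt n$ and $\Pr(\|W\|_{\rm op}\le3\sqrt n)\to1$.

Apply Theorem \ref{main} to $\sqrt{P_0}$ and $W/2$. With $L=C\log^2n$, it gives an event $\mathcal G$ of probability at least $1-n^{-10}$ on which $\sum_xe^{(g(x)-g(x^*))/2}\le e^L$. On $\mathcal G$, for all $T\ge0$,
\begin{equation}\label{win}
P(x)\ge e^{-T-L}\quad\text{for }x\in\cM(T),\qquad P(\cM(T)^c)\le e^{L-T/2}.
\end{equation}

\medskip\noindent\emph{Step 1: a first bound.} We adapt the argument of \cite{HSZ} to show that
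\begin{equation}\label{first}
\E a(T)\le C(T+1)\sqrt n .
\end{equation}
Let $\gamma_e=\max_{x_e=1}g-\max_{x_e=-1}g$. This equals $2W_e$ plus a function of the other weights. So $\E\big[W_e[\gamma_e]_{-T-4}^{T+4}\big]\ge2\Pr(|\gamma_e|\le T)$. Moreover,
\[
[\gamma_e]_{-T-4}^{T+4}=x^*_e\int_0^{T+4}\one\{|\gamma_e|>t\}\,dt .
\]
The condition $|\gamma_e|>t$ says that $x_e$ is constant on $\cM(t)$. This defines an equivalence relation on coordinates, whose largest class has size $n-a(t)$. Summing class by class gives $\sum_eW_ex_e^*\one\{|\gamma_e|>t\}\le n\|W\|_{\rm op}/2$. At least $na(T)/2$ edges have $|\gamma_e|\le T$, and \eqref{first} follows.

\medskip\noindent\emph{Step 2: near-modes form at most two clusters.} Let $T\ge1$, and let $\rho$ be an integer with $\log^2n\le\rho\le D'\le n/10$. We claim that, outside an event of probability
\begin{equation}\label{two}
CT(D')^{3/2}\rho^{-2}\sqrt{\log n},
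\end{equation}
the following holds. If $\Delta(T)\le D'$, there are $x,x'$ such that each member of $\cM(T)$ is within distance $3\rho$ of one of $\pm x,\pm x'$.

For $2\le k\le D'/\rho$, consider the pairs with $k\rho\le d<(k+1)\rho$. Select the one that maximizes $\min\{g(x),g(x')\}$, breaking ties in a fixed order. Say that $z$ \emph{splits} a pair if it agrees with each member on at least $\rho$ coordinates of $S$. For each pair in this class put
\[
G=\min\{g(x),g(x')\}-\max_{z\text{ splits}}g(z),\qquad F=\one\{\text{the pair is selected}\}\big([G]_{-T-4}^{T+4}+T+4\big).
\]
Let $\mathcal B_k$ be the event that the selected pair has $|G|\le T$.

For $e\in E(S)$, changing $W_e$ from $-x_e$ to $x_e$ raises $g(x)$ and $g(x')$ by $2$, and raises no value of $g$ by more. So $F$ is nondecreasing in $x_eW_e$. If $W^e$ denotes $W$ with this weight reversed, then
\begin{equation}\label{flip}
\E[x_eW_eF]=\E\big[\one\{W_e=x_e\}(F(W)-F(W^e))\big].
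\end{equation}
Suppose that the pair is selected and $|G|\le T$, and let $z$ attain the maximum in $G$. Then $F(W)-F(W^e)\ge4$ whenever $W_e=x_e\ne z_e$.

By Hoeffding's inequality and a union bound, with probability at least $1-n^{-10}$ the following hold for all $x$, all $S$, and all partitions $S=S_1\cup S_2$:
\[
\Big|\sum_{e\in E(S)}x_eW_e\Big|\le Cd^{3/2}\sqrt{\log n},\qquad\Big|\sum_{i\in S_1,\,j\in S_2}x_ix_jW_{ij}\Big|\le C\sqrt{|S_1||S_2|\,d\log n}.
\]
A splitting $z$ partitions $S$ with $|S_1||S_2|\ge\rho d/2$. By the second bound, at least $\rho d/8$ edges of $E(S)$ then have $W_e=x_e\ne z_e$. Divide \eqref{flip} by $d$, and sum over $e$ and over the pairs in the class. Using the first bound and $0\le F\le2T+8$, we obtain $\Pr(\mathcal B_k)\le CT\sqrt{D'\log n}/\rho$. The union of the $\mathcal B_k$ therefore has probability at most \eqref{two}.

Now suppose that no $\mathcal B_k$ occurs and $\Delta(T)\le D'$. If $\Delta(T)<2\rho$, the claim is immediate. Otherwise take $k=\lfloor\Delta(T)/\rho\rfloor$. The selected pair lies in $\cM(T)$, so no $z\in\cM(T)$ splits it. Since $\Delta(T)\le n/10$, the sign of $z$ can be chosen so that it is within $\Delta(T)$ of both $x$ and $x'$. After possibly exchanging these two, $z$ differs from $x$ on fewer than $\rho$ coordinates of $S$. If it differs from $x$ on $j$ coordinates outside $S$, then
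\[
d-\rho+j<d(z,x')\le\Delta(T)<d+\rho .
\]
Hence $j<2\rho$ and $d(z,x)<3\rho$, as claimed.

\medskip\noindent\emph{Step 3: two distant clusters are rarely tied.} Put $D_0=(\log n)^{300}$, and define the event $\mathcal D(D)=\{\Delta(D^{0.01})\ge D\}$. We show that
\begin{equation}\label{rec}
\Pr\big(\mathcal D(D)\setminus\mathcal D(D^{1.1})\big)\le CD^{-0.0005}\qquad\text{for }D_0\le D\le n^{0.7}.
\end{equation}
Set
\[
D'=D^{1.1},\quad\rho=\lceil D^{0.95}\rceil,\quad T=D^{0.01},\quad T_1=D^{0.0105},\quad T_2=D^{0.011}.
\]
Then $L\le T$, $T=o(T_1)$, and $T_1\log D=o(T_2)$. Let $m(D)=(P\otimes P)(D\le d\le n/2)$, and let $Q$ be $P\otimes P$ conditioned on this event. Define the cutoff
\[
\chi=\exp\Big\{-\frac{(-\log m(D)-4T)_++(\log m(D')+T_2/3)_+}{T_1}\Big\}\le1 .
\]
Its logarithm is $(8/T_1)$-Lipschitz. We need two facts about it.

(a) On $\mathcal G\cap\mathcal D(D)\setminus\mathcal D(D')$, \eqref{win} gives $m(D)\ge e^{-4T}$ and $m(D')\le2e^{L-T_2/2}\le e^{-T_2/3}$. So $\chi=1$. By \eqref{win} again, with $Q$-probability at least $1/2$ both members of the pair lie in $\cM(12T)$, and then $|g(x)-g(x')|\le12T$.

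(b) Suppose that $\mathcal G$ holds and $\chi\ge1/D$. Then $m(D)\ge e^{-o(T_2)}$ and $m(D')\le e^{-T_2/4}$. By \eqref{win}, $\Delta(T_2/10)<D'$, and with $Q$-probability at least $1-1/D$ both members lie in $\cM(T_2/10)$. Apply Step 2 to $\cM(T_2/10)$. Its exceptional event has probability at most $D^{-0.2}$. Outside that event, each pair in $\cM(T_2/10)$ with $D\le d\le n/2$ has one member near each center, up to sign. The relative sign is determined, because $d<D'\le n/10$. Thus any two such pairs have disagreement sets that differ in at most $12\rho$ coordinates.

Let $\phi=(1+e^{-(g(x)-g(x'))/T})^{-1}$. Fix a pair in the support of $Q$, and an edge $e$ with exactly one end in $S$, so that $x'_e=-x_e$. Lemma \ref{ibp} applies with $Z=x_eW_e$ and
\[
w=\chi\,Q(x,x')\,\phi,\qquad a=\frac{2(1-\phi)}T,\qquad b=2Q\{(z,z'):z_e=z'_e\}+\frac8{T_1}.
\]
Average its conclusion over the $d(n-d)$ such edges, and sum over pairs. The left side is at most $\E\|W\|_{\rm op}/\sqrt{Dn/2}\le CD^{-1/2}$. By (a), the term containing $a$ is at least $(c/T)\Pr(\mathcal G\cap\mathcal D(D)\setminus\mathcal D(D'))$.

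For the term containing $b$, note that $z_e=z'_e$ only if $e$ meets the symmetric difference of the two disagreement sets. When this difference has size at most $12\rho$, it meets a fraction at most $24\rho/D$ of the edges being averaged. By (b), the term is therefore at most
\[
C\big(T_1^{-1}+\rho/D+D^{-1}+D^{-0.2}+n^{-10}\big)\le C'/T_1 .
\]
The probability in \eqref{rec} is thus $O(T/T_1)$, as required.

Apply \eqref{rec} to $D_j=D_0^{1.1^j}$ until $D_j$ first exceeds $n^{0.7}$. At that index, \eqref{first} gives $\Pr(\mathcal D(D_j))\le C\sqrt n\,D_j^{-0.99}=o(1)$. Since $\sum_jD_j^{-0.0005}=o(1)$,
\begin{equation}\label{diam}
\Pr\big(\Delta(\log^3n)\ge D_0\big)\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: from small diameter to frozen coordinates.} Let $\mathcal H$ be the event that $\mathcal G$ holds, $\Delta(\log^3n)<D_0$, $a(T_0)\le n/10$, and $\|W\|_{\rm op}\le3\sqrt n$. By \eqref{first} and \eqref{diam}, $\Pr(\mathcal H)\to1$. Fix an integer $r>T_0/4$. For any weight array, call coordinate $i$ \emph{marked} if
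\[
P\{x:d(x,x^*)<D_0,\ x_i\ne x_i^*\}\ge e^{-4r}/6 .
\]
These probabilities sum over $i$ to at most $D_0$. So at most $6e^{4r}D_0$ coordinates are marked.

Let $W\in\mathcal H$, and call $x$ \emph{aligned} if $d(x,x^*)<n/2$. The aligned members of $\cM(T_0)$ agree with $x^*$ on a set $B$ of $n-a(T_0)$ coordinates, and take both values at every $i\notin B$. The norm bound shows that all but at most $36$ coordinates satisfy $|(Wx^*)_i|\le n/2$. Fix such an $i\notin B$. By \eqref{win} and symmetry, there is a sign $s$ such that the aligned $x\in\cM(\log^3n)$ with $x_i=-s$ have total probability at least $1/6$.

At least $n/8$ indices $j\in B$ have $W_{ij}=-sx_j^*$. Reverse any $r$ of these weights, and call the result $W'$. For aligned $x\in\cM(T_0)$, this adds $2rsx_i$ to $g(x)$. Every other value of $g$ changes by at most $2r$. Since $4r>T_0$, each mode for $W'$ is, up to sign, an aligned member of the old $\cM(T_0)$ with $x_i=s$. It is at distance less than $D_0$ from every aligned member of the old $\cM(\log^3n)$. Probabilities change by a factor of at most $e^{4r}$, so $i$ is marked for $W'$.

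Each admissible $(W,i)$ thus produces at least $\binom{\lfloor n/8\rfloor}r$ marked pairs $(W',i)$, and each marked pair arises from at most $\binom nr$ arrays $W$. All arrays are equally likely, so
\[
\E[a(T_0);\mathcal H]\le36+C_rD_0 .
\]
Markov's inequality completes the proof. \hfill$\Box$

\end{document}
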